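# Why Does Pure Exploitation Suffice in Exogenous MDPs? A Short Proof under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exogenous MDP (Exo-MDP), all randomness comes from an input process that the learner cannot influence. Liang, Cheng, Sinclair and Du (2026) gave a $\tilde O\big((\sqrt{N/\lambda_0}+\sqrt d)\,|\Xi|H\sqrt K\big)$ regret bound for greedy least-squares value iteration, `LSVI-PE`, in this model. Here $\Xi$ is the exogenous state space, $H$ the horizon, $K$ the number of episodes and $d$ the feature dimension, while $N$ and $\lambda_0$ measure the size and conditioning of the regression design. We give a short, self-contained proof of this bound, with high probability and for adaptively chosen initial states. The fitted Bellman backup is nonexpansive in the Euclidean norm, and the empirical exogenous kernel is nonexpansive between norms weighted by visit counts. Errors at different stages therefore add. The proof needs no counterfactual trajectories and no policy-comparison lemma. It also shows that the nonnegative-cone assumption can be dropped, and it saves a factor $\sqrt{|\Xi|}$ when the initial exogenous state is fixed.

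## 1 Introduction

An inventory manager does not control demand, and a small storage operator does not control prices. Exo-MDPs model such problems by splitting the state into a controlled part with known dynamics and an uncontrolled part with unknown dynamics (Sinclair et al., 2023). Every policy observes the same uncontrolled process, so acting greedily loses no information. Approximate dynamic programming (ADP) has long used greedy methods on problems of this kind (Nascimento and Powell, 2009; Powell, 2022).

Liang et al. (2026) support this practice with a regret bound under linear function approximation (LFA). The proof of their main result, Theorem 2, compares the fitted values of two policies using a cone condition on the features. It then follows the errors along counterfactual trajectories, through products of transport matrices and vector-valued martingale differences. This leads to our question:

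> *Can the regret of pure exploitation be read directly from the recursion that the algorithm computes?*

### Our contributions

**A short proof.** We derive the main theorem of Liang et al. (2026) from two lemmas and one recursion. The first lemma is deterministic and says that the fitted backup is 1-Lipschitz. The second bounds the one-step estimation error and is the only probabilistic step. Both are proved in full.

**Fewer assumptions and a sharper bound.** The argument does not use the cone condition, so it also gives their Theorem 3, which had a separate proof. If the episodes start from $m$ distinct exogenous states, the factor $|\Xi|$ improves to $\sqrt{m|\Xi|}$.

**Paper organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and the theorem, and Section 5 concludes. The complete proof is in Appendix A.

## 2 Related work

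**Exo-MDPs.** The closest work is Liang et al. (2026). The model, algorithm and assumptions below are theirs. We also keep two ideas from their proof: splitting regret into two estimation errors, and writing the fitted backup of a fixed policy as an affine map. Sinclair et al. (2023) study hindsight learning, and Wan et al. (2024) relate discrete Exo-MDPs to linear mixture MDPs. Maran et al. (2026) obtain $\tilde O(H^2\sqrt{|\Xi|K}+H^3|\Xi|^2)$ regret for greedy value iteration, and Pla et al. (2026) give PAC bounds for i.i.d. contexts. These last two papers treat finite endogenous spaces and do not cover the regression step of `LSVI-PE`.

**Nonexpansive operators in ADP.** Gordon (1995) analyzes fitted value iteration through nonexpansiveness in the maximum norm. For optimal stopping, Tsitsiklis and Van Roy (1999, 2001) use the fact that an uncontrolled kernel is nonexpansive between the $L^2$ spaces of its marginals. Lazaric et al. (2012) use an empirical-norm version for LSTD. Our inequality (4) is this fact applied to the empirical exogenous chain. Comparing a greedy backup with the linear maps of suitably chosen policies is also familiar, for example from the analysis of Q-learning by Lee and He (2020). Lemma 1 makes such a comparison for a regression whose coefficients may have either sign.

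**Concentration.** Lemma 2 combines three known devices. They are a union bound over sign vectors (Weissman et al., 2003), Gaussian mixing of an exponential supermartingale (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), and the Gaussian proof of the little Grothendieck inequality (Rietz, 1974; Alon and Naor, 2006). We write out the few lines needed from each.

## 3 Preliminaries and problem setting

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_{\rm op}$ for the operator norm of a matrix. A kernel $P$ acts on a scalar- or vector-valued function $u$ by $(Pu)(\xi)=\sum_{\xi'}P(\xi'\mid\xi)u(\xi')$.

**MDPs with exogenous states.** The endogenous state space $\mathcal X$ and the action space $\mathcal A$ are arbitrary, and the exogenous state space $\Xi$ is finite. Taking action $a_h$ in state $(x_h,\xi_h)$ at stage $h\le H$ earns $r(x_h,a_h,\xi_h)\in[0,1]$ and produces the post-decision state $z_h=f(x_h,a_h)$. For $h<H$, conditionally on the entire past,
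$$\xi_{h+1}\sim P_h(\cdot\mid\xi_h),\qquad x_{h+1}=g(z_h,\xi_{h+1}).$$
The learner knows $r,f,g$, but not the kernels $P_h$. A policy is any sequence of maps $\pi_h:\mathcal X\times\Xi\to\mathcal A$.

**Value functions and Bellman equations.** The value $V^\pi_h$ and the post-decision value $U^\pi_h$ are defined by $U_H^\pi=0$ and
$$
\begin{aligned}
V_h^\pi(x,\xi)&=r(x,a,\xi)+U_h^\pi(f(x,a),\xi),\qquad a=\pi_h(x,\xi),\\
U_h^\pi(z,\xi)&=\sum_{\xi'}P_h(\xi'\mid\xi)\,V^\pi_{h+1}(g(z,\xi'),\xi'),\qquad h<H.
\end{aligned}\tag{1}
$$
At every stage and state, the optimal policy $\pi^\star$ takes an action maximizing $r(x,a,\xi)+U_h^{\pi^\star}(f(x,a),\xi)$.

**Online learning.** Episode $k\le K$ starts at a state $(x_1^k,\xi_1^k)$ that may depend arbitrarily on earlier episodes. The learner plays a policy $\hat\pi^k$ and observes $\xi_1^k,\dots,\xi_H^k$. Its cumulative regret is
$$\mathrm{CR}(K)=\sum_{k=1}^K\big(V_1^{\pi^\star}-V_1^{\hat\pi^k}\big)(x_1^k,\xi_1^k).$$

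## 4 Linear function approximation

We work under the standing hypotheses of Liang et al. (2026), their Definition 2 and Assumption 1.

**Definition 1 (Post-decision LFA).** There is a known map $\phi:\mathcal X\to\mathbb R^d$ with $|\phi|\le1$ such that, for all $\pi,h,z,\xi$,
$$U_h^\pi(z,\xi)=\phi(z)^\top w_h^\pi(\xi),\qquad |w_h^\pi(\xi)|\le\sqrt d .$$

**Assumption 1 (Anchor set).** Each stage has fixed post-decision states $z_h(1),\dots,z_h(N)$ whose features $\phi_h(n):=\phi(z_h(n))$ span $\mathbb R^d$.

Let $\Phi_h$ be the matrix with columns $\phi_h(n)$. Put $\Sigma_h=\Phi_h\Phi_h^\top$ and $\lambda_0=\min_h\lambda_{\min}(\Sigma_h)>0$.

### 4.1 Algorithm

A weight vector $w\in\mathbb R^d$ scores actions by
$$q(x,a,\xi;w)=r(x,a,\xi)+\phi(f(x,a))^\top w .$$
An action is *greedy for $w$* at $(x,\xi)$ if it maximizes this score. For $h<H$ and $\xi\in\Xi$, write $x_n=g(z_h(n),\xi)$ and define the *fitted backups*
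$$
\begin{aligned}
T_{h,\xi}(w)&=\Sigma_h^{-1}\sum_n\phi_h(n)\,\max_a q(x_n,a,\xi;w),\\
T^\pi_{h,\xi}(w)&=\Sigma_h^{-1}\sum_n\phi_h(n)\,q\big(x_n,\pi_{h+1}(x_n,\xi),\xi;w\big).
\end{aligned}
$$
The first is defined for those $w$ at which the maxima are attained. As in the original algorithm, greedy actions are assumed to exist for the computed weights. The backups act pointwise on functions $u:\Xi\to\mathbb R^d$, so that $(T_hu)(\xi)=T_{h,\xi}(u(\xi))$, and likewise for $T_h^\pi$.

We suppress the episode index $k$ on counts, estimates and policies.

> **Algorithm 1 (`LSVI-PE`), episode $k$.**
>
> 1. Let $C_h(\xi)$ count the episodes $j<k$ with $\xi_h^j=\xi$. Let $C_h(\xi,\xi')$ count those that also have $\xi_{h+1}^j=\xi'$.
> 2. Set $\hat P_h(\xi'\mid\xi)=C_h(\xi,\xi')/C_h(\xi)$. Use any distribution when $C_h(\xi)=0$.
> 3. Set $\hat w_H=0$ and compute
> $$\hat w_h=\hat P_hT_h\hat w_{h+1},\qquad h=H-1,\dots,1.\tag{2}$$
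> 4. Play a policy $\hat\pi$ such that $\hat\pi_h(x,\xi)$ is greedy for $\hat w_h(\xi)$.

Equation (2) is the regression of Liang et al. with the sums over anchors and next states exchanged. Since no reward follows stage $H$, we start from $\hat w_H=0$, as their Algorithm 2 does.

### 4.2 Regret analysis

The remaining hypothesis is their Assumption 2.

**Assumption 2 (Anchor-closed Bellman transport).** For every policy $\pi$, stage $h<H$ and $\xi\in\Xi$, there is a matrix $M=M_h^\pi(\xi)$ with $\|M\|_{\rm op}\le1$ such that, with $x_n=g(z_h(n),\xi)$,
$$\phi\big(f(x_n,\pi_{h+1}(x_n,\xi))\big)=M\phi_h(n)\qquad\text{for all }n.$$

**Theorem 1.** *Suppose that post-decision LFA and Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $\iota=\log(4HK/\delta)$. With probability at least $1-\delta$, `LSVI-PE` satisfies*
$$\mathrm{CR}(K)\le16\big(\sqrt{N/\lambda_0}+\sqrt d\big)\,H\sqrt{m\,|\Xi|\,K\,\iota},$$
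*where $m\le|\Xi|$ is the number of distinct values among $\xi_1^1,\dots,\xi_1^K$.*

Bounding $m$ by $|\Xi|$ gives Theorem 2 of Liang et al. (2026). It does so without their Assumption 3, which places every feature vector in the nonnegative cone of the anchor features.

Their Theorem 3 assumes the transport identity at all post-decision states and asserts regret $\tilde O((H+\sqrt{N/\lambda_0})|\Xi|H\sqrt K)$. That hypothesis implies Assumption 2, and $d\lambda_0\le\operatorname{tr}\Sigma_h\le N$ gives $\sqrt d\le\sqrt{N/\lambda_0}$. So Theorem 1 gives this bound too, without the $H^2$ term.

The idea of the proof is to read (2) in two ways. It is value iteration with $\hat P$ in place of $P$, so $\hat w$ should be close to $w^{\pi^\star}$. It is also evaluation of $\hat\pi$ with $\hat P$ in place of $P$, so $\hat w$ should be close to $w^{\hat\pi}$. In both readings every map is nonexpansive, and each stage adds one estimation error. A greedy policy whose weights are close to both $w^{\pi^\star}$ and $w^{\hat\pi}$ is nearly optimal.

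**Comparison with the original proof.** The original argument introduces fitted weights for $\pi^\star$, compares them with those of $\hat\pi$, and unrolls both errors along the realized exogenous path. It then applies a martingale bound and a row-wise $\ell_1$ bound on $\hat P-P$, and sums over visit counts at every stage. Here Lemma 1 removes the auxiliary weights and the comparison. The count-weighted norm removes the paths, the matrix products and their martingale. What remains is one concentration bound and one sum over counts.

Two delicate steps in the January 2026 version of that proof also disappear.

- Its comparison lemma is stated there without proof, and the cone condition alone does not make least squares order-preserving. For example, anchor features $e_1,e_2,(e_1+e_2)/2$ with targets $1,0,0$ give the fitted value $-1/6$ at $e_2$. We use no order property of the fit.
- It applies the bound $\sqrt d$ to estimated weights, although the hypothesis concerns true weights. We apply it only to true weights.

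**Discussion on Assumption 2.** Lemma 1 uses this assumption for a policy that switches between two greedy rules. The quantifier "for every policy", which is part of the original assumption, is therefore needed in our argument.

## 5 Conclusion

The main regret bound for `LSVI-PE` follows from the nonexpansiveness of the two maps in its update, together with a one-step concentration bound. We have not revisited the tabular or misspecified results of Liang et al. (2026). A natural next question is whether transport is needed for every policy, or only for greedy ones.

## Appendix A. Proof of the regret bound in Section 4

Put $B=\sqrt{N/\lambda_0}+\sqrt d$ and $\beta=4\sqrt{|\Xi|\iota}$. For a scalar- or vector-valued function $u$ on $\Xi$, define the seminorm
$$\|u\|_{C_h}=\Big(\sum_\xi C_h(\xi)\,|u(\xi)|^2\Big)^{1/2}.$$

### A.1 The fitted backups

**Lemma 1 (Nonexpansiveness).** *The maps $T^\pi_{h,\xi}$ and $T_{h,\xi}$ are 1-Lipschitz in the Euclidean norm, and $|T^\pi_{h,\xi}(0)|\le\sqrt{N/\lambda_0}$.*

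*Proof.* Drop the subscripts $h,\xi$. We have $T^\pi(0)=\Sigma^{-1}\Phi y$ for a vector of rewards $y\in[0,1]^N$, and $\|\Sigma^{-1}\Phi\|_{\rm op}^2=\|\Sigma^{-1}\|_{\rm op}\le1/\lambda_0$. This bounds $|T^\pi(0)|$. By Assumption 2,
$$T^\pi(w)=T^\pi(0)+\Sigma^{-1}\Phi\Phi^\top M^\top w=T^\pi(0)+M^\top w,$$
so $T^\pi$ is 1-Lipschitz.

Now let $v=T(w)-T(w')$. For each distinct state $x$ among $x_1,\dots,x_N$, put $c(x)=\sum_{n:\,x_n=x}v^\top\Sigma^{-1}\phi_h(n)$. Then
$$v^\top T(\cdot)=\sum_xc(x)\max_aq(x,a,\xi;\cdot).$$
Choose a policy $\pi$ such that $\pi_{h+1}(x,\xi)$ is greedy for $w$ when $c(x)\ge0$, and greedy for $w'$ when $c(x)<0$. Term by term,
$$v^\top T(w)\le v^\top T^\pi(w),\qquad v^\top T(w')\ge v^\top T^\pi(w').$$
Subtracting gives $|v|^2\le v^\top\big(T^\pi(w)-T^\pi(w')\big)\le|v|\,|w-w'|$. ∎

### A.2 The one-step error

We use Hoeffding's lemma: a centered random variable $\eta$ with values in an interval of length 2 satisfies $\mathbb Ee^{t\eta}\le e^{t^2/2}$ for all real $t$.

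**Lemma 2 (Estimation error).** *With probability at least $1-\delta$, for all episodes $k\le K$, stages $h<H$ and functions $u:\Xi\to\mathbb R^d$,*
$$\|(\hat P_h-P_h)u\|_{C_h}\le\beta\max_\xi|u(\xi)|.$$

*Proof.* Write $D=\hat P_h-P_h$ and $C=C_h$.

*Scalar functions.* Fix $k$, $h$ and $s\in\{\pm1\}^\Xi$. Given the history up to $\xi_h^j$, the variable $\eta_j=s(\xi^j_{h+1})-(P_hs)(\xi_h^j)$ is centered and lies in an interval of length 2. The sum of $\eta_j$ over the episodes $j<k$ with $\xi_h^j=\xi$ is $S(\xi):=C(\xi)(Ds)(\xi)$. Applying Hoeffding's lemma conditionally, one episode at a time, gives
$$\mathbb E\exp\sum_\xi\Big(t_\xi S(\xi)-\tfrac12t_\xi^2\,C(\xi)\Big)\le1\qquad\text{for every }t\in\mathbb R^\Xi .$$
Average this over a standard Gaussian vector $t$. Since $1+C\le K$, and $C^2/(1+C)\ge C/2$ for integer counts,
$$1\ge\mathbb E\prod_\xi\frac{1}{\sqrt{1+C(\xi)}}\exp\frac{S(\xi)^2}{2(1+C(\xi))}\ \ge\ K^{-|\Xi|/2}\,\mathbb E\exp\Big(\tfrac14\|Ds\|_C^2\Big).$$
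Apply Markov's inequality and a union bound over the at most $KH2^{|\Xi|}$ triples $(k,h,s)$. With probability at least $1-\delta$, all of them satisfy
$$\|Ds\|_C^2\le2|\Xi|\log(4K)+4\log(HK/\delta)\le6|\Xi|\iota.\tag{3}$$
On this event, (3) extends by convexity to all $s\in[-1,1]^\Xi$.

*Vector functions.* Fix data in this event, and scale $u$ so that $\max_\xi|u(\xi)|\le1$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and set
$$s_\gamma(\xi)=|u(\xi)|\operatorname{sign}(\gamma^\top u(\xi))\in[-1,1].$$
Rotation invariance gives $\mathbb E_\gamma[\gamma\,s_\gamma(\xi)]=\kappa\,u(\xi)$, where $\kappa=\mathbb E|\gamma_1|=0.79\ldots$ The coordinates of $\gamma$ are orthonormal in $L^2$, so linearity and Bessel's inequality give
$$\kappa^2|(Du)(\xi)|^2=\big|\mathbb E_\gamma[\gamma\,(Ds_\gamma)(\xi)]\big|^2\le\mathbb E_\gamma\big[(Ds_\gamma)(\xi)^2\big].$$
Multiply by $C(\xi)$, sum over $\xi$ and use (3). This gives $\|Du\|_C^2\le6|\Xi|\iota/\kappa^2\le\beta^2$. ∎

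### A.3 Proof of Theorem 1

Work on the event of Lemma 2 and fix an episode. The rest of the argument is deterministic.

**The empirical kernel is nonexpansive.** Every recorded visit at stage $h+1$ follows exactly one at stage $h$, so $\sum_\xi C_h(\xi,\xi')=C_{h+1}(\xi')$. Jensen's inequality then gives
$$\|\hat P_hu\|_{C_h}^2\le\sum_{\xi,\xi'}C_h(\xi,\xi')\,|u(\xi')|^2=\|u\|^2_{C_{h+1}}.\tag{4}$$

**The error recursion.** Evaluate the second line of (1) at $z=z_h(n)$, multiply by $\Sigma_h^{-1}\phi_h(n)$, and sum over $n$. For every policy $\pi$, this gives
$$w_h^\pi=P_hT_h^\pi w_{h+1}^\pi .$$
Also $w_H^\pi=0$, and $|T_h^\pi w^\pi_{h+1}|\le B$ pointwise by Lemma 1 and Definition 1.

Let $(w,F)$ be either $(w^{\pi^\star},T)$ or $(w^{\hat\pi},T^{\hat\pi})$. Since $\pi^\star$ is greedy for $w^{\pi^\star}$ and $\hat\pi$ is greedy for $\hat w$, in both cases
$$w_h=P_hF_hw_{h+1},\qquad\hat w_h=\hat P_hF_h\hat w_{h+1},\qquad|F_hw_{h+1}|\le B .$$
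Subtracting,
$$\hat w_h-w_h=\hat P_h\big(F_h\hat w_{h+1}-F_hw_{h+1}\big)+(\hat P_h-P_h)F_hw_{h+1}.$$
Bound the first term by (4) and Lemma 1. Bound the second by Lemma 2, which holds for all functions, including data-dependent ones. We obtain
$$\|\hat w_h-w_h\|_{C_h}\le\|\hat w_{h+1}-w_{h+1}\|_{C_{h+1}}+B\beta .$$
Since $\hat w_H=w_H=0$, it follows that
$$\|\hat w_1-w_1\|_{C_1}\le HB\beta\qquad\text{for both }w=w^{\pi^\star}\text{ and }w=w^{\hat\pi}.\tag{5}$$

**From weights to regret.** Let $(x,\xi)$ be the initial state of the episode. Under the weights $\hat w_1(\xi)$, the action of $\hat\pi$ scores at least as much as the action of $\pi^\star$. Changing the weights by a vector $e$ changes any score by at most $|e|$. If $C_1(\xi)\ge1$, these facts and (5) give
$$\big(V_1^{\pi^\star}-V_1^{\hat\pi}\big)(x,\xi)\le|w_1^{\pi^\star}(\xi)-\hat w_1(\xi)|+|\hat w_1(\xi)-w_1^{\hat\pi}(\xi)|\le\frac{2HB\beta}{\sqrt{C_1(\xi)}}.$$
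If $C_1(\xi)=0$, the left side is at most $H\le2HB\beta$.

Suppose $K_\xi\ge1$ episodes start at $\xi$. Over these episodes $C_1(\xi)$ takes the values $0,1,\dots,K_\xi-1$, and $1+\sum_{c=1}^{K_\xi-1}c^{-1/2}\le2\sqrt{K_\xi}$. Summing over the $m$ initial exogenous states and applying Cauchy–Schwarz,
$$\mathrm{CR}(K)\le4HB\beta\sum_\xi\sqrt{K_\xi}\le4HB\beta\sqrt{mK}=16\,BH\sqrt{m\,|\Xi|\,K\,\iota}.\qquad∎$$
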